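\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\edge}{edge}

\begin{document}

\title{The price of balance in uplift boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uplift models use a randomized trial to decide which individuals should
receive an action. Boosting reweights the records of the trial, and it has
been proposed that the treatment and control groups should keep equal total
weight in every iteration. This paper asks which treatment rule such a
balanced algorithm learns. We give an exact formula for the worst-case regret,
that is, the lost success probability, of every monotone way of balancing
margin based weights. If the groups are rescaled, every smooth convex potential
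gives a wrong rule on some trial with one binary attribute, even with unlimited
data and unrestricted base models. The worst-case regret is about $0.0865$ for
AdaBoost, is $2/27$ for the logistic loss, and always exceeds $0.057$. The two
balanced algorithms of So{\l}tys and Jaroszewicz are inconsistent as well. If
the margins are shifted instead, the worst-case regret is zero exactly when the
weight function is constant on some interval $[-K,K]$ and vanishes at $3K$.
This yields a consistent algorithm which is exactly balanced and forgets its
last member.
\end{abstract}

\section{Introduction}

A physician or a marketer who has run a randomized trial wants to know whom the
tested action helps. The answer depends on the difference between the success
probabilities in the treatment and control groups, so a learning algorithm has
to attend to both groups. Boosting appears to put this at risk, since it may
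move most of the weight to the group which is harder to fit.

For this reason So{\l}tys and Jaroszewicz~\cite{SJ} listed {\em balance}, the
equality of the total weights of the two groups in every iteration, among three
desirable properties of an uplift boosting algorithm. The other two are
forgetting the last ensemble member and a nonincreasing bound on the training
error. All three describe the training process. We ask about its result:

\begin{quote}
Given unlimited data and sufficiently rich base models, does a balanced
algorithm recommend the action to the individuals who benefit from it?
\end{quote}

The answer depends on how balance is enforced. Theorem~\ref{thm:price} gives the
exact worst-case regret for a general class of methods. Rescaling the groups
fails for every weight function (Theorem~\ref{thm:scale}). When successes are
rare, even a modest average benefit makes it recommend the action to everybody
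(Theorem~\ref{thm:rare}). Group-specific update coefficients, which are used
in~\cite{SJ}, need a separate argument and also fail
(Theorem~\ref{thm:coeff}). Shifting the margins succeeds for a class of weight
functions which we determine exactly (Theorem~\ref{thm:shift}), and from it we
obtain a consistent algorithm (Theorem~\ref{thm:alg}).

We first fix the notation, discuss earlier work and explain why balancing
classes causes no such difficulty in classification.

\subsection{Notation and assumptions}

Superscripts ${}^T$ and ${}^C$ mark the treatment and control groups. A
{\em trial} is a pair of distributions $P^T,P^C$ of records
$(x,y)\in\calX\times\{0,1\}$. Assignment is random, so $x$ has the same
distribution in both groups, and $E$ denotes expectation over it. Put
\[
\mu^T(x)=P^T(y=1|x),\qquad \mu^C(x)=P^C(y=1|x),\qquad \tau=\mu^T-\mu^C .
\]
A {\em model} is a function $h:\calX\to\{-1,1\}$, where $1$ recommends the
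action. Its {\em regret}
\[
\Reg(h)=E\big[\,|\tau|\,1[h\tau<0]\,\big]
\]
is the success probability it loses against the best model. A score
$F:\calX\to\mathbb R$ defines the model $h_F$ which equals $1$ exactly where
$F>0$. All functions are assumed measurable.

We use the transformed class~\cite{JJ}: $z=2y-1$ in the treatment group and
$z=1-2y$ in the control group. As in~\cite{SJ}, $h$ is correct on a record if
$h(x)=z$. Given record weights $w$, let $W^T=E^Tw$ and $W^C=E^Cw$. Let
$\epsilon^T,\epsilon^C$ be the weighted error rates of $h$ in the two groups
and $\epsilon$ its weighted error rate on their union. The {\em edge} of $h$ is
\[
\edge(h)=E^T[wzh]+E^C[wzh]=(W^T+W^C)(1-2\epsilon).
\]
The weights are {\em balanced} if $W^T=W^C$, and they {\em forget} $h$ if
$\edge(h)=0$. We work with the population unless a sample is mentioned. On a
sample, $E^T$ and $E^C$ become averages over $N^T$ and $N^C$ independent
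records. In both cases each group starts with total weight one.

A base learner is {\em complete} if the edge of the model it returns is always
at least a fixed positive fraction of the largest edge of any model. For
example, this holds if $\calX$ is finite and the learner minimizes $\epsilon$
over a class which is closed under negation and spans all functions.

\subsection{Related work}

Without balance the question is well understood. A convex margin loss gives the
optimal classifier exactly when it has a negative derivative at
zero~\cite{BJM}. This theory has been carried over to treatment
rules~\cite{Zhao,ZK,Wang26}, including rules built by boosting~\cite{WFL}. In
these results the weights of the groups do not depend on the score being
fitted. Under balance they do, and the problem no longer separates over $x$.

The class transformation is known to be biased if the groups have unequal
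proportions~\cite{JJ}, and undersampling an outcome is known to distort the
uplift~\cite{NK,RJ}. We will see that rescaling during boosting brings back a
bias of the first kind. Asiaee and Aryan~\cite{AA} project boosting weights onto
fairness constraints, equal group weights among them. They bound the resulting
slowdown of training, but do not identify the rule which is learned.

Long and Servedio~\cite{LS} showed that label noise defeats all convex potential
boosters. Their example relies on a restricted linear model~\cite{MNW}.
Kitagawa, Sakaguchi and Tetenov~\cite{KST} showed that only hinge losses remain
consistent when the set of treatment rules is constrained. In our setting the
scores are unrestricted and the constraint is on the record weights. We know of
no earlier analysis of the consistency of balanced uplift boosting.

Our algorithm uses known components. Capped weights appear in
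MadaBoost~\cite{DW} and in agnostic boosting~\cite{KK}, and our loss is a
Huberized hinge loss~\cite{RZ}. Its analysis follows Temlyakov's greedy method
with free relaxation~\cite{Tem} and the truncation argument of Bartlett and
Traskin~\cite{BT}. The new step is the regret bound which makes these tools
applicable under balance.

\subsection{Balance in the classification case}

AdaBoost~\cite{FS} gives a record with class $z$ the weight $e^{-zF(x)}$.
Multiplying the weights of the two {\em classes} by $e^c$ and $e^{-c}$ amounts
to adding a constant to $F$. The correction is thus part of the ensemble. In
fact AdaBoost balances the classes in the limit by itself whenever constant
models are available~\cite{RS}.

Multiplying the weights of the two {\em groups} by $e^c$ and $e^{-c}$ replaces
$F(x)$ by $F(x)-c(2y-1)$. This correction involves the outcome, which is unknown
when the decision is made. The ensemble is therefore trained with a term which
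must later be dropped.

\section{Balance in the context of uplift modeling}

This section defines a general way of balancing weights, recalls what happens
without balance, and computes the worst-case regret.

\subsection{A general balancing scheme}

Most boosting algorithms give a record the weight $\omega(zF(x))$, where
$-\omega$ is the derivative of a convex potential~\cite{MBBF}. By a
{\em weight function} we mean a continuous nonincreasing
$\omega:\mathbb R\to[0,\infty)$ with $\omega(0)=1$ and $\omega(t)\to0$ as
$t\to\infty$.

Balance is one equation, so we add one parameter which moves weight between the
groups. A {\em balancing scheme} is a function $w(t,c)\ge0$, nonincreasing in
$t$ and nondecreasing in $c$, with $w(0,0)=1$. In the {\em state} $(F,c)$,
treatment records have weights $w(zF(x),c)$ and control records have weights
$w(zF(x),-c)$. We only consider states with finite $W^T,W^C$. The two main
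examples are
\[
\text{rescaling: } w(t,c)=e^{\min\{c,0\}}\omega(t),\qquad
\text{shifting: } w(t,c)=\omega(t-c).
\]
Define
\[
\sigma(x)=E^T[z\,w(zF,c)|x]+E^C[z\,w(zF,-c)|x],\qquad
\Gamma=E|\sigma|=\max_h\edge(h).
\]
We call $\Gamma$ the {\em residual}, and call a state {\em stationary} if
$\Gamma=0$. The residual measures what is left for boosting to do, so results
stated in terms of it do not depend on step sizes.

The weights are not normalized, but under rescaling nothing is hidden by this.
The records with $z=h_F$ weigh at most $2$ in total, so $W^T+W^C\le4+\Gamma$.
Hence $\Gamma\to0$ whenever the smallest attainable error $\epsilon$ tends to
$\frac12$.

\subsection{Boosting without balance}\label{sec:unbalanced}

Let $c=0$ and $w(t,0)=\omega(t)$. For $h=h_F$ we have
\[
h\sigma=(1+h\tau)\,\omega(|F|)-(1-h\tau)\,\omega(-|F|)\le 2h\tau,
\]
which gives the familiar bound $\Reg(h_F)\le\Gamma/2$. Uplift AdaBoost~\cite{SJ},
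run without restarts, is the case $\omega(t)=e^{-t}$. Each of its steps
multiplies $W^T+W^C$ by $\sqrt{1-\gamma^2}$, where $\gamma=1-2\epsilon$, so the
edges of its members tend to zero. With a complete base learner its regret
therefore tends to zero.

Randomization also limits the imbalance. Each group weighs at least
$E\omega(|F|)$. The records with $z=h_F$ weigh at most $2E\omega(|F|)$ in total,
and the other records outweigh them by at most $\Gamma$. It follows that
\begin{equation}\label{eq:three}
\max\{W^T,W^C\}\le3\min\{W^T,W^C\}+\Gamma .
\end{equation}
At a stationary state of the population, neither group outweighs the other more
than threefold.

\subsection{The worst-case regret}

For $c,f\ge0$ write $w^T(t)=w(t,c)$ and $w^C(t)=w(t,-c)$, and put
\begin{equation}\label{eq:AB}
A(c)=\frac{w^T(0)-w^C(0)}{2w^T(0)},\qquad
B(c,f)=\frac{w^C(f)}{w^T(0)}\cdot
\frac{\big(w^C(-f)-w^T(f)\big)_+}{w^C(f)+w^C(-f)} .
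\end{equation}
Here and in the next formula $0/0=0$. The {\em price} of the scheme is
\[
R(w)=\sup_{c,f\ge0}\ \frac{A(c)B(c,f)}{A(c)+B(c,f)} .
\]

\begin{theorem}\label{thm:price}
Let $w$ be a balancing scheme.
\begin{enumerate}
\item[(a)] For every trial, every state $(F,c)$ and every model $h$ with
$hF\ge0$,
\[
\Reg(h)\le R(w)+\tfrac12\big(\Gamma+|W^T-W^C|\big).
\]
\item[(b)] $R(w)$ is the supremum of $\Reg(h_F)$ over all trials and all their
balanced stationary states.
\item[(c)] Let $0<r<R(w)$. There are $\eta>0$ and a trial with two types of
individuals, both helped by the action, such that every balanced state with
$\Gamma<\eta$ has $F<0$ on the second type and $\Reg(h_F)>r$. With probability
tending to one as $N^T,N^C\to\infty$, the same holds when balance and $\Gamma$
are computed on a sample from this trial.
\end{enumerate}
\end{theorem}

Appendix A contains the proof. The two quantities in~(\ref{eq:AB}) have a simple
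meaning. If the groups are weighted differently at margin zero, an uplift of
size up to $A$ can receive the wrong sign. The scheme weights them differently
only if some other individuals unbalance the groups, and $B$ measures how
strongly an individual can do so. The worst trial contains these two kinds of
individuals in the proportion $B:A$.

\section{Balanced uplift boosting algorithms}

We now examine three ways of maintaining balance.

\subsection{Balance by rescaling}

The most direct method is to scale down the heavier group.

\begin{theorem}\label{thm:scale}
The price of rescaling with a weight function $\omega$ is
\begin{equation}\label{eq:scale}
R=\sup_{f>0:\ \omega(f)>0}\
\frac{1-\omega(f)/\omega(-f)}
{\Big(\sqrt2+\sqrt{1/\omega(f)+1/\omega(-f)}\Big)^2}.
\end{equation}
It is smallest for the MadaBoost weights $\min\{1,e^{-t}\}$, and for every
$\omega$ it is at least $(3-2\sqrt2)/3>0.057$.
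\end{theorem}

The calculation is in Appendix A, and Table~\ref{tab:prices} lists three cases.
No choice of potential makes rescaling safe: each loses more than $5.7$
percentage points of success probability on some trial.

\begin{table}[t]
\caption{The price of rescaling. Decimal values are rounded.}\label{tab:prices}
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Weights & $\omega(t)$ & price\\\hline\hline
AdaBoost & $e^{-t}$ &
$\max_{f>0}\frac{1-e^{-2f}}{2(1+\sqrt{\cosh f})^2}\approx0.0865$\\\hline
logistic & $2/(1+e^t)$ & $2/27\approx0.0741$\\\hline
MadaBoost & $\min\{1,e^{-t}\}$ &
$\max_{0<k<1}\frac{1-k}{(\sqrt2+\sqrt{1+1/k})^2}\approx0.0573$\\\hline
\end{tabular}
\end{center}
\end{table}

As a concrete algorithm, consider {\em rescaled AdaBoost}, which rescales the
groups to equal weight after each step of uplift AdaBoost. Let
$Z=(E^Te^{-zF}\cdot E^Ce^{-zF})^{1/2}$. By the inequality of arithmetic and
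geometric means, a step multiplies $Z$ by at most $\sqrt{1-\gamma^2}$. Since
$Z\le1$, it lowers $Z$ by at least $(Z\gamma)^2/2$, and so $Z\gamma\to0$. The
edge of the new member is at most $2Z\gamma$. With a complete base learner we get
$\Gamma\to0$. By parts (a) and (c) of Theorem~\ref{thm:price}, the worst-case
limiting regret of this algorithm is exactly the first entry of the table.
Without the rescaling step it is zero.

\subsection{Balance by group-specific coefficients}

The general algorithm of~\cite{SJ} multiplies the weights of correctly
classified records by $\beta^T$ in the treatment group and by $\beta^C$ in the
control group. Both are functions of $(\epsilon^T,\epsilon^C)$, and a member with
$\beta^T=\beta^C=1$ gets no vote. The resulting weights are not functions of a
single score, so Theorem~\ref{thm:price} does not apply.

We consider all choices of coefficients which, for $\epsilon\le\frac12$, satisfy
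\begin{equation}\label{eq:rule}
0\le(1-\epsilon^T)(1-\beta^T)=(1-\epsilon^C)(1-\beta^C)
\le1-\epsilon^T-\epsilon^C .
\end{equation}
The equality expresses balance. The inequalities say that the step lies between
no update and the update which forgets the new member. For balanced forgetting
boosting the common value is $1-\epsilon^T-\epsilon^C$. For balanced uplift
boosting it is $(1-2\max\{\epsilon^T,\epsilon^C\})_+$ or zero. Both balanced
algorithms of~\cite{SJ} are thus covered, as are all their balanced variants
with shorter steps.

Let $x_1,x_2\in\{-1,1\}$ be independent attributes with $P(x_1=1)=\frac37$ and
$P(x_2=1)=\frac12$. Define the trial $P_\delta$ by
\[
\begin{array}{l|ccc}
 & \mu^T & \mu^C & \tau\\\hline
x_1=1 & 1 & 2/3 & 1/3\\
x_1=-1,\ x_2=1 & \delta & 0 & \delta\\
x_1=-1,\ x_2=-1 & 1-\delta & 1 & -\delta
\end{array}
\]
The base learner minimizes $\epsilon$ over $\pm1,\pm x_1,\pm x_2,\pm x_1x_2$ and
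breaks ties in a fixed order. These models span all functions, so it is complete.

\begin{theorem}\label{thm:coeff}
For every choice of coefficients satisfying~(\ref{eq:rule}) there is a
$\delta\in[\frac1{11},\frac14)$ such that, on $P_\delta$, no member depending on
$x_2$ ever gets a vote. The regret of the ensemble is at least $2/77$ after any
number of iterations. The same holds if the base models are only the stumps
$\pm1,\pm x_1,\pm x_2$.
\end{theorem}

This is proved in Appendix B. The attribute $x_2$ separates individuals who are
helped from individuals who are harmed, and the algorithm never uses it. Neither
early stopping nor a different way of combining the members can correct this.
Uplift AdaBoost, with the complete base learner and without restarts, finds the
optimal model on the same trial (Section~\ref{sec:unbalanced}).

The algorithms of~\cite{SJ} also restart from random weights when a member is
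rejected. Those weights are independent of the data. In the population a restart
therefore returns to the initial state and repeats the same members, so the
theorem holds with or without restarts.

\subsection{Balance by shifting}

The third method subtracts $c$ from the margins in one group and adds it in the
other. For exponential weights this is rescaling up to a common factor, but for
other weight functions it is not.

\begin{theorem}\label{thm:shift}
Shifting has price zero if and only if there is a $K>0$ such that $\omega$ is
constant on $[-K,K]$ and $\omega(3K)=0$.
\end{theorem}

The short proof is in Appendix A. A shift of size at most $K$ leaves the groups
equally weighted at margin zero, so $A=0$. A larger shift gives zero weight to
the records which could have called for it, so $B=0$. All three weight functions
of Table~\ref{tab:prices} violate the condition. A simple one which satisfies it is
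\[
\omega_0(t)=\min\{1,(3-t)_+/2\}.
\]
Let $\phi(t)=\int_t^\infty\omega_0(s)\,ds$ and
\[
\calL(F,c)=E^T\phi(zF-c)+E^C\phi(zF+c).
\]
Denote by $\hat\calL$ the sample version of this loss and by $\calL^*$ its
infimum over bounded $F$ and real $c$. The loss is jointly convex and its
derivative in $c$ is $W^T-W^C$. Balance can thus be obtained by minimization.

\medskip
\noindent{\bf Algorithm 1 (shifted uplift boosting).}

\noindent{\bf Input:} treatment and control samples, a class $\calH$ of models
closed under negation, the number of iterations $M$.
\begin{enumerate}
\item Set $F_0=0$ and $c_0=0$.
\item For $m=1,\dots,M$:
\begin{enumerate}
\item Give treatment records the weights $\omega_0(zF_{m-1}-c_{m-1})$ and
control records the weights $\omega_0(zF_{m-1}+c_{m-1})$.
\item Find $h_m\in\calH$ with the largest edge on the sample.
\item Find $(\lambda,\alpha,c_m)\in\mathbb R^3$ minimizing
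$\hat\calL(\lambda F_{m-1}+\alpha h_m,c_m)$.
\item Set $F_m=\lambda F_{m-1}+\alpha h_m$.
\end{enumerate}
\end{enumerate}
{\bf Output:} the model $h_{F_M}$.
\medskip

For $G$ in the linear span of $\calH$, let $\|G\|$ be the infimum of
$\sum_j|a_j|$ over the representations $G=\sum_ja_jg_j$ with $g_j\in\calH$.

\begin{theorem}\label{thm:alg}
On every sample and after every iteration of Algorithm 1, the weights are
balanced, they forget the last member, and $\hat\calL$ has not increased. If
$\calH$ has VC dimension $d\ge1$ and $N=\min\{N^T,N^C\}\ge2$, then the expectation
of $\Reg(h_{F_M})^2$ over samples is at most
\[
\inf_{G\in\operatorname{span}\calH,\ c\in\mathbb R}
\left[2\big(\calL(G,c)-\calL^*\big)+\frac{4\|G\|^2}{M}\right]
+C_0\sqrt{\frac{dM\log N}{N}},
\]
where $C_0$ is an absolute constant. In particular, suppose that the span of
$\calH$ is dense in $L^1$ of the distribution of $x$, that $M\to\infty$ and that
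$M\log N/N\to0$. Then the expected regret tends to zero.
\end{theorem}

Appendix C gives the proof. No assumption on $\mu^T$ or $\mu^C$ is needed.

\section{Examples}

The trials behind Theorem~\ref{thm:price} contain success probabilities equal to
$0$ and $1$. The next result describes what rescaling learns on an arbitrary
trial.

\begin{theorem}\label{thm:rare}
Let $(F,c)$ be a balanced stationary state of a rescaling scheme and let
$\rho=e^{-c}$.
\begin{enumerate}
\item[(a)] Almost surely, $\mu^T-\rho\mu^C$ is a nondecreasing function of $F$
which takes the value $(1-\rho)/2$ at $F=0$.
\item[(b)] For logistic weights, $E[\mu^T(1-\mu^T)]=\rho^2E[\mu^C(1-\mu^C)]$. Such
a state exists whenever both expectations are positive and $|\tau|<1$.
\item[(c)] For any weight function, if $\mu^T,\mu^C\le\delta<\frac12$ and
\[
E\mu^T>\frac{(1+2\delta)^2}{(1-2\delta)^3}\,E\mu^C,
\]
then $F>0$ almost surely.
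\end{enumerate}
\end{theorem}

We prove it in Appendix D. The ensemble compares $\mu^T-\frac12$ with
$\rho(\mu^C-\frac12)$, which is the right comparison when $\rho=1$. For logistic
weights, $\rho$ is the ratio of the standard deviations of the outcome noise in
the two groups. Note that the ranking of individuals is affected as well as the
threshold.

\paragraph{A medical example.}
Half of the patients always recover when treated and recover with probability
$0.5$ otherwise. The other half recover with probability $0.1$ when treated and
never otherwise. For logistic weights $\rho^2=0.09/0.25$, so $\rho=0.6$ and the
threshold in (a) is $0.2$. The second half is refused the treatment, and the
regret is $0.05$.

\paragraph{A marketing example.}
Suppose that no purchase probability exceeds $1\%$. By (c), if a campaign raises
total purchases by $11\%$ or more, then at a balanced stationary state rescaling
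targets every customer. For instance, let the campaign raise the probability from
$0.2\%$ to $1\%$ for half of the customers and lower it from $0.8\%$ to $0.2\%$ for
the rest. Total purchases rise by $20\%$, so everybody is targeted and three
quarters of the attainable gain is lost.

\section{Conclusions}

Balance is meant to keep a boosting algorithm focused on the difference between
the groups, yet the usual ways of enforcing it change the rule being learned.
Table~\ref{tab:summary} collects the results. By~(\ref{eq:three}), the imbalance
of an unconstrained algorithm at a stationary state of the population is at most
threefold. When exact balance is wanted, Algorithm 1 provides it together with
forgetting and consistency.

\begin{table}[h]
\caption{Worst-case limiting regret with unlimited data and sufficiently rich
base models.}\label{tab:summary}
\begin{center}
\begin{tabular}{|l|c|c|}
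\hline
Algorithm & balance & regret\\\hline
uplift AdaBoost without restarts & No & $0$\\
rescaled AdaBoost & Yes & $\approx0.0865$\\
rescaling with any weight function & Yes & $>0.057$\\
balanced uplift boosting & Yes & $\ge2/77$\\
balanced forgetting boosting & Yes & $\ge2/77$\\
shifted uplift boosting & Yes & $0$\\\hline
\end{tabular}
\end{center}
\end{table}

The negative results concern base learners which reduce the weighted uplift
error. They do not cover the divergence based trees used in the experiments
of~\cite{SJ}. Theorem~\ref{thm:coeff} is a population statement, its trial
depends on the coefficients, and we do not claim that its constant is sharp. We
have not evaluated Algorithm 1 experimentally.

\appendix
\section*{Appendix A.}

We prove Theorems~\ref{thm:price}, \ref{thm:scale} and~\ref{thm:shift}, starting
with a lemma. Fix a state with $c\ge0$ and a model $h$ with $hF\ge0$. Note that
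$w^T(0)\ge1\ge w^C(0)$. For each $x$ put
\[
f=|F(x)|,\qquad e=P^T(z\ne h|x),\qquad q=P^C(z=h|x),
\]
and $\chi=e\,w^T(-f)-q\,w^C(f)$. Then $h\tau=q-e$ and
\begin{equation}\label{eq:hsigma}
h\sigma=(1-e)w^T(f)-e\,w^T(-f)+q\,w^C(f)-(1-q)w^C(-f).
\end{equation}

\begin{lemma}\label{lem:point}
The following statements hold.
\begin{enumerate}
\item[(i)] $W^T-W^C=E[h\sigma+2\chi]$.
\item[(ii)] Where $h\tau<0$, we have $w^T(0)|\tau|\le\chi$ and
$|\tau|\le A(c)+|\sigma|/2$.
\item[(iii)] Everywhere, $-\chi\le w^T(0)B(c,f)+\theta h\sigma$ for some
$\theta=\theta(x)\in[0,\frac12]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding $2\chi$ to~(\ref{eq:hsigma}) reverses the signs of the two middle terms,
which gives (i).

Where $h\tau<0$ we have $e=q+|\tau|$. Since $w^T(-f)\ge w^T(0)\ge w^C(f)$, we get
$\chi\ge w^T(0)|\tau|$. Monotonicity in~(\ref{eq:hsigma}) gives
\begin{align*}
h\sigma&\le(1-2e)w^T(0)+(2q-1)w^C(0)\\
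&=-2|\tau|w^T(0)+(1-2q)\big(w^T(0)-w^C(0)\big)
\le2w^T(0)\big(A(c)-|\tau|\big).
\end{align*}
As $w^T(0)\ge1$, this proves (ii).

If $w^C(f)=0$, then (iii) holds with $\theta=0$. Otherwise
rewrite~(\ref{eq:hsigma}) as
\[
q\big(w^C(f)+w^C(-f)\big)=h\sigma+w^C(-f)-w^T(f)+e\big(w^T(f)+w^T(-f)\big)
\]
and multiply by $\theta=w^C(f)/(w^C(f)+w^C(-f))\le\frac12$. The left side becomes
$q\,w^C(f)$ and the last term becomes at most $e\,w^T(-f)$. This is (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
(a) We have $2\tau=E^T[z|x]+E^C[z|x]$, so in terms of $(x,z)$ the groups play
symmetric roles and we may assume $c\ge0$. Let $J=\{x:h\tau<0\}$, $p=P(J)$,
$A=A(c)$ and $\bar B=\sup_fB(c,f)\le1$. By the second inequality in (ii),
\[
\Reg(h)\le pA+\Gamma/2 .
\]
By the first inequality in (ii), followed by (i) and (iii),
\begin{align*}
w^T(0)\Reg(h)\le E[\chi1_J]
&=\tfrac12(W^T-W^C)-\tfrac12E[h\sigma]-E[\chi1_{J^c}]\\
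&\le\tfrac12|W^T-W^C|+(1-p)w^T(0)\bar B
+E\big[(\theta1_{J^c}-\tfrac12)h\sigma\big].
\end{align*}
The last term is at most $\Gamma/2$. Divide by $w^T(0)\ge1$. The claim follows
from
\[
\min\{pA,(1-p)\bar B\}\le\frac{A\bar B}{A+\bar B}\le R(w).
\]

(b) The upper bound follows from (a), and this settles the case $R(w)=0$. Let
$0<r<R(w)$. Choose $c_0,f\ge0$ such that $A=A(c_0)$ and $B=B(c_0,f)$ satisfy
$AB/(A+B)>r$. From now on $w^T$ and $w^C$ refer to $c_0$.

Type 1 has probability $1-p$, with $\mu^T=1$ and $\mu^C=1-\tau_1$. Type 2 has
probability $p$, with $\mu^T=\tau_2$ and $\mu^C=0$. The pairs (type, $z$) have the
probabilities
\[
\begin{array}{c|cccc}
 &(1,+)&(1,-)&(2,+)&(2,-)\\\hline
P^T& a_1=1-p&0&a_2=p\tau_2&a_3=p(1-\tau_2)\\
P^C& b_1=(1-p)\tau_1&b_2=(1-p)(1-\tau_1)&b_3=p&0
\end{array}
\]
A state is a triple $(F_1,F_2,c)$, and $\Gamma=|\Sigma_1|+|\Sigma_2|$, where
\begin{align*}
\Sigma_1&=a_1w(F_1,c)+b_1w(F_1,-c)-b_2w(-F_1,-c),\\
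\Sigma_2&=a_2w(F_2,c)-a_3w(-F_2,c)+b_3w(F_2,-c).
\end{align*}
The state is balanced exactly when
\begin{equation}\label{eq:bal2}
\Sigma_1-\Sigma_2=2b_1w(F_1,-c)-2a_2w(F_2,c).
\end{equation}
Define
\begin{align*}
\eta_1&=(a_3-a_2)w^T(0)-b_3w^C(0),\\
\eta_2&=b_1w^C(f)-a_2w^T(0),\\
\eta_3&=b_2w^C(-f)-b_1w^C(f)-a_1w^T(f).
\end{align*}
All three vanish for
\[
\tau_1=\frac{w^C(-f)-w^T(f)}{w^C(f)+w^C(-f)}\in(0,1),\qquad
\tau_2=A,\qquad p=\frac B{A+B}.
\]
In the state $(f,0,c_0)$ we have $\Sigma_1=-\eta_3$ and $\Sigma_2=-\eta_1$, and the
right side of~(\ref{eq:bal2}) is $2\eta_2$. This state is therefore balanced and
stationary. Its regret is $p\tau_2>r$, which proves (b).

(c) Decrease $\tau_2$ slightly, keeping $p\tau_2>r$. This makes $\eta_1$ and
$\eta_2$ positive. Then decrease $\tau_1$ so little that $\eta_2$ stays positive.
This makes $\eta_3$ positive. Consider a balanced state with $F_2\ge0$. There are
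three cases.
\begin{enumerate}
\item $c\ge c_0$. Since $a_3>a_2$, we have
$\Sigma_2\le(a_2-a_3)w(0,c)+b_3w(0,-c)\le-\eta_1$.
\item $c<c_0$ and $w(F_1,-c)\ge w^C(f)$. Since $w(F_2,c)\le w^T(0)$,
Equation~\ref{eq:bal2} gives $\Sigma_1-\Sigma_2\ge2\eta_2$.
\item $c<c_0$ and $w(F_1,-c)<w^C(f)$. Since $w(f,-c)\ge w^C(f)$, we must have
$F_1>f$. Then $w(F_1,c)\le w^T(f)$ and $w(-F_1,-c)\ge w^C(-f)$, so
$\Sigma_1\le-\eta_3$.
\end{enumerate}
In each case $\Gamma\ge\min_i\eta_i$. Put $\eta=\frac12\min_i\eta_i$. Every
balanced state with $\Gamma<\eta$ then has $F_2<0$ and regret at least
$p\tau_2>r$.

On a sample the same three cases apply with $a_i,b_i$ replaced by frequencies. By
the law of large numbers, the sample versions of all three $\eta_i$ exceed $\eta$
with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Put $\rho=e^{-c}$, $u=\omega(f)$ and $v=\omega(-f)$. Then $A=(1-\rho)/2$ and
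$B=u(\rho v-u)_+/(u+v)$. Both are positive exactly when $0<u/v<\rho<1$. In that
case the Cauchy--Schwarz inequality gives
\[
\frac1A+\frac1B=\frac2{1-\rho}+\frac{1/u+1/v}{\rho-u/v}
\ge\frac{\big(\sqrt2+\sqrt{1/u+1/v}\big)^2}{1-u/v},
\]
with equality for one $\rho\in(u/v,1)$. This proves~(\ref{eq:scale}).

By continuity, $k=u/v$ takes every value in $(0,1)$. Since $v\ge1$, we have
$1/u+1/v=(1+1/k)/v\le1+1/k$, with equality for MadaBoost. Hence MadaBoost has the
smallest price, and $k=\frac13$ gives the stated lower bound.

The AdaBoost entry of Table~\ref{tab:prices} follows by substitution. For
logistic weights $u+v=2$, so $\max_uB=\rho^2/(2+2\rho)$. The corresponding value
of $AB/(A+B)$ is $\rho^2(1-\rho)/2$, whose maximum is $2/27$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Let $K_0\ge0$ be the largest number such that $\omega$ is constant on
$[-K_0,K_0]$. Then $\omega(-t)>\omega(t)$ exactly when $t>K_0$. Hence $A(c)>0$
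exactly when $c>K_0$, and $B(c,f)>0$ exactly when $f-c>K_0$ and $\omega(f+c)>0$.
When $c$ and $f-c$ range over $(K_0,\infty)$, the number $f+c=(f-c)+2c$ ranges over
$(3K_0,\infty)$. By continuity, the price is zero exactly when $\omega(3K_0)=0$.
Since $\omega$ is nonincreasing and $\omega(0)=1$, this is the stated condition.
\end{proof}

\section*{Appendix B.}

To prove Theorem~\ref{thm:coeff} we first run the algorithm with the base models
$\pm1,\pm x_1$ only. Call this the {\em restricted run}. It does not depend on
$\delta$, because the distribution of $(x_1,z)$ in each group does not. We then
choose $\delta$ so that the other models are never better.

Suppose that only the members $1$ and $x_1$ have changed the weights. For
$g\in\{T,C\}$ let $s^g$ and $t^g$ be the products of the coefficients $\beta^g$
applied with $1$ and with $x_1$, respectively. Up to a common factor, the pairs
$(x_1,z)$ have the total weights
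\[
\begin{array}{c|cccc}
 &(+,+)&(+,-)&(-,+)&(-,-)\\\hline
T&3s^Tt^T&0&2s^T&2t^T\\
C&s^Ct^C&2&2s^C&2t^C
\end{array}
\]
Put
\begin{gather*}
U=s^T+t^T,\qquad V=s^C+t^C,\qquad Y=s^Ct^C,\\
S=3s^Tt^T+Y-2,\qquad D=2(s^T+s^C-t^T-t^C).
\end{gather*}
In these units $\edge(1)=S+D$ and $\edge(x_1)=S-D$, and balance reads
\begin{equation}\label{eq:UV}
U-V=Y-S/2 .
\end{equation}
Splitting the last two columns according to $x_2$ gives
\[
\edge(x_2)=-\edge(x_1x_2)=Q,\qquad\text{where } Q=2V-(2-4\delta)U .
\]
By~(\ref{eq:rule}), a step with the member $1$ removes the same weight $\nu$ from
the correct records of each group, where $0\le2\nu\le S+D$. It lowers $s^T$ by
$\nu/(2+3t^T)$ and $s^C$ by $\nu/(2+t^C)$. A step with $x_1$ is the same with $s$
and $t$ exchanged, which changes only the sign of $D$. Call the steps of these two
kinds {\em admissible}.

\begin{lemma}\label{lem:inv}
The conditions
\[
S\ge|D|,\qquad Y\ge\tfrac27+\tfrac5{14}S,\qquad
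\tfrac27\le s^C\le s^T\le1,\qquad \tfrac27\le t^C\le t^T\le1
\]
hold initially and are preserved by admissible steps. Each such step lowers $S$
by at least $\nu/8$.
\end{lemma}

\begin{proof}
Initially the four products equal $1$, $S=2$ and $D=0$. By symmetry it is enough
to consider a step with the member $1$. It lowers $Y$ by $\nu\kappa^C$ and $S$ by
$\nu(\kappa^T+\kappa^C)$, where
\[
\kappa^T=\frac{3t^T}{2+3t^T}\le\frac35,\qquad
\frac18\le\kappa^C=\frac{t^C}{2+t^C}\le\frac13 .
\]
The edge $S+D$ falls by $2\nu$ and stays nonnegative. The edge $S-D=2S-(S+D)$ does
not fall, because $\kappa^T+\kappa^C<1$. So $S\ge|D|$ is preserved.

From $t^C\le t^T\le1$ we get $\kappa^C\le t^T/(2+t^T)\le\frac59\kappa^T$. Thus $Y$
falls by at most $\frac5{14}$ of the fall of $S$. This preserves the second
condition, and hence $s^C=Y/t^C\ge\frac27$. Finally $2+t^C\le2+3t^T$, so $s^C$
falls at least as much as $s^T$.
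\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coeff}]
If $S\ge|D|$ and $S>0$, the best of the four restricted models is $1$ or $x_1$,
and its edge is at least $S$. If $S=D=0$, all four edges vanish
and~(\ref{eq:rule}) forces $\beta^T=\beta^C=1$. By Lemma~\ref{lem:inv} and
induction, the restricted run consists of admissible steps.

The four products are nonincreasing, so they converge, and their limit
satisfies~(\ref{eq:UV}) and the conditions of the lemma. The limit of $S$ may be
positive. Only for the purpose of defining $\delta$, continue from the limit with
admissible steps of size $\nu=S/2$, each using the model with the larger edge.
Each of them multiplies $S$ by at most $15/16$. The extended run thus converges to
a state, marked with a star, in which $S_*=0$.

Set $2\delta=Y_*/U_*$. By~(\ref{eq:UV}), $Q_*=0$. We have $\frac27\le Y_*\le1$, so
$s_*^Tt_*^T=(2-Y_*)/3$ lies in $[\frac13,\frac47]$ and
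\[
1<2\sqrt{s_*^Tt_*^T}\le U_*\le1+s_*^Tt_*^T\le\tfrac{11}7 .
\]
Therefore $\delta\ge\frac1{11}$ and $2\delta<Y_*$. In particular,
$2\delta<\min\{s^C,t^C\}$ throughout the extended run.

An admissible step with the member $1$ lowers $Q$ and $S-Q$ by
\[
\nu\left(\frac2{2+t^C}-\frac{2-4\delta}{2+3t^T}\right)
\qquad\text{and}\qquad
\nu\left(\frac{2t^C}{2+t^C}-\frac{4\delta}{2+3t^T}\right),
\]
respectively. Both amounts are positive when $\nu>0$, since $2+t^C\le2+3t^T$ and
$2\delta<t^C$. The same holds for steps with $x_1$. Both $Q$ and $S-Q$ end at
zero. Consequently $0<Q<S$ in every state of the restricted run with $S>0$. If
$S=0$, no later step changes the state, so $Q=0$. In the initial state $Q<S$ reads
$8\delta<2$, which gives $\delta<\frac14$.

Now run the algorithm on $P_\delta$ with all the base models. While $S>0$, the
models depending on $x_2$ have edges $\pm Q$ and are strictly worse than $1$ or
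$x_1$. When $S=0$, all edges vanish and no member gets a vote. By induction, the
weights and the voting members are those of the restricted run. The ensemble thus
makes the same decision on the two cells with $x_1=-1$. Each has probability
$\frac27$, so the regret is at least $\frac27\delta\ge\frac2{77}$.
\end{proof}

\section*{Appendix C.}

We prove Theorem~\ref{thm:alg} after two lemmas. The function $\omega_0$ is
$\frac12$-Lipschitz, so $\phi(t+s)\le\phi(t)-\omega_0(t)s+s^2/4$. For every model
$h$ it follows that
\begin{align}
\calL(F+\alpha h,c)&\le\calL(F,c)-\alpha\edge(h)+\alpha^2/2,\label{eq:smooth1}\\
\calL(F,c+\alpha)&\le\calL(F,c)+\alpha(W^T-W^C)+\alpha^2/2.\label{eq:smooth2}
\end{align}
The same inequalities hold on a sample.

\begin{lemma}\label{lem:surrogate}
If $F$ is bounded and $hF\ge0$, then $\Reg(h)^2\le2(\calL(F,c)-\calL^*)$ for
every $c$.
\end{lemma}

\begin{proof}
Minimizing the right sides of~(\ref{eq:smooth1}) and~(\ref{eq:smooth2}) shows that
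$\Gamma^2$ and $(W^T-W^C)^2$ are both at most $2(\calL(F,c)-\calL^*)$. The price is
zero by Theorem~\ref{thm:shift}, and Theorem~\ref{thm:price}(a) gives the claim.
\end{proof}

\begin{lemma}\label{lem:clip}
Given $(F,c)$, let
\[
\tilde c=\operatorname{sign}(c)\min\{|c|,3\},\qquad
\tilde F=h_F\min\big\{(|F|-|c|+|\tilde c|)_+,\,6\big\}.
\]
The loss of each record in the state $(\tilde F,\tilde c)$ is at most its loss in
the state $(F,c)$, and is at most $11$.
\end{lemma}

\begin{proof}
The argument of $\phi$ for a record is one of $\pm(|F|+|c|)$ and $\pm(|F|-|c|)$.
Moving an argument towards zero while keeping it outside $(-3,3)$ cannot increase
$\phi$, because $\phi$ is nonincreasing and vanishes on $[3,\infty)$.

If $|c|>3$, replace $|c|$ by $3$ and $|F|$ by $(|F|-|c|+3)_+$. The sum decreases
and stays at least $3$, and the difference becomes $\max\{|F|-|c|,-3\}$. Next,
where $|F|>6$, replace it by $6$. The sum and the difference decrease and stay at
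least $3$. No loss has increased. All arguments now lie in $[-9,9]$, and
$\phi(-9)=11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The function minimized in step 2(c) is nonnegative and is quadratic on each of
finitely many polyhedra. A quadratic function bounded below on a polyhedron
attains its minimum there~\cite{FW}, so the step is well defined. It cannot
increase $\hat\calL$. The derivatives in $c_m$ and $\alpha$ vanish, which gives
balance and forgetting.

Let $e_m(G)$ be the sample edge of a real function $G$ in the state $(F_m,c_m)$;
it is linear in $G$. The derivative in $\lambda$ also vanishes, so $e_m(F_m)=0$.
This equality and balance hold for $m=0$ too.

Fix $G\in\operatorname{span}\calH$, $c\in\mathbb R$ and $b>\|G\|$. Let
$\Delta_m=\hat\calL(F_m,c_m)-\hat\calL(G,c)$. Convexity and balance give
\[
\Delta_m\le e_m(G-F_m)=e_m(G)\le b\,e_m(h_{m+1}).
\]
By~(\ref{eq:smooth1}), $\Delta_{m+1}\le\Delta_m-e_m(h_{m+1})^2/2$. If $\Delta_M>0$,
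these inequalities imply $1/\Delta_{m+1}\ge1/\Delta_m+1/(2b^2)$ for $m<M$. Letting
$b$ decrease to $\|G\|$, we get in all cases
\begin{equation}\label{eq:opt}
\hat\calL(F_M,c_M)\le\hat\calL(G,c)+2\|G\|^2/M .
\end{equation}

Apply Lemma~\ref{lem:clip} to $(F_M,c_M)$. Within each group, the loss of a record
in the state $(\tilde F,\tilde c)$ is a continuous nonincreasing function of
$zF_M(x)$ with values in $[0,11]$. Integrating over its level sets gives
\[
\calL(\tilde F,\tilde c)\le\hat\calL(\tilde F,\tilde c)+11(\xi^T+\xi^C).
\]
Here $\xi^g$ is the largest deviation between probability and frequency in group
$g$ over the sets $\{zF(x)<\theta\}$, where $F$ is a linear combination of $M$
models from $\calH$ and $\theta\in[-\infty,\infty]$.

By Sauer's lemma, $M$ models take at most $(n+1)^{dM}$ joint patterns on $n$
records. For each pattern, halfspaces in $\mathbb R^M$ select at most
$(n+1)^{M+1}$ subsets. The Vapnik--Chervonenkis inequality~\cite{DL} bounds the
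expected largest deviation by an absolute constant times $\sqrt{\log(2k)/n}$ when
at most $k$ subsets of any $n$ points can be selected. Hence the expectation of
$\xi^g$ is $O(\sqrt{dM\log N/N})$.

Since $h_{F_M}\tilde F\ge0$, Lemmas~\ref{lem:surrogate} and~\ref{lem:clip}
and~(\ref{eq:opt}) yield
\[
\tfrac12\Reg(h_{F_M})^2\le\hat\calL(G,c)-\calL^*+2\|G\|^2/M+11(\xi^T+\xi^C).
\]
Taking expectations proves the bound. Finally,
$|\calL(F,c)-\calL(G,c)|\le2E|F-G|$. If the span of $\calH$ is dense, a fixed pair
$(G,c)$ can therefore bring $\calL(G,c)$ arbitrarily close to $\calL^*$, and
consistency follows.
\end{proof}

\section*{Appendix D.}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Up to a common factor, the weights are $\omega(zF)$ in the treatment group and
$\rho\,\omega(zF)$ in the control group. Put $u=\omega(F)$, $v=\omega(-F)$ and
$s=\mu^T-\rho\mu^C$. Stationarity means that, almost surely,
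\begin{equation}\label{eq:stat}
(\rho+s)u=(1-s)v,\qquad\text{that is,}\qquad s=1-(1+\rho)\frac u{u+v}.
\end{equation}
This proves (a). The constant model has edge zero, so balance is equivalent to the
successes having equal weight in the two groups:
\begin{equation}\label{eq:succ}
E[\mu^Tu]=\rho\,E[\mu^Cv].
\end{equation}

For logistic weights $u+v=2$, so $u=2(1-s)/(1+\rho)$ and $v=2(\rho+s)/(1+\rho)$.
Substituting into~(\ref{eq:succ}) and cancelling $\rho E[\mu^T\mu^C]$ gives the
equation in (b). Conversely, let $\rho>0$ solve this equation. If $|\tau|<1$ then
$-\rho<s<1$, and $F=\log\frac{\rho+s}{1-s}$ satisfies~(\ref{eq:stat})
and~(\ref{eq:succ}).

For (c), suppose that $F\le0$ with positive probability. On that event
$-\rho\delta\le s\le(1-\rho)/2$, so $\rho\le1/(1-2\delta)$. Since $s\le\delta$
everywhere, (\ref{eq:stat}) gives almost surely
\[
v\le\frac{\rho+\delta}{1-\delta}\,u\le ku,\qquad
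k=\frac{1+2\delta}{1-2\delta}.
\]
The number $1$ lies between $u$ and $v$, so $u\ge1/k$ and $v\le k$.
Now~(\ref{eq:succ}) gives
\[
E\mu^T\le\rho k^2E\mu^C\le\frac{(1+2\delta)^2}{(1-2\delta)^3}E\mu^C,
\]
contrary to the assumption.
\end{proof}

\end{document}
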